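# Incrementality Prediction from Adaptive Archives: The Cost of an Unknown Exploration Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ascarza and Israeli (2025) pool $K$ experiments of $N$ customers each and bound the prediction error by a Gaussian complexity that vanishes as $K$ grows. They allow offers to be chosen adaptively if the design space is covered. We determine how far such a guarantee can hold. Suppose each offer is drawn from an exploration distribution $\mu$ with probability $\sigma\in(0,1)$, and is otherwise chosen using prior knowledge and earlier results. The archive does not record which rounds explored.

We construct one model class of bounded pseudo-dimension on which every estimator that is not given $\mu$ has worst-case mean squared error, under $\mu$, at least of order
$$(1-\sigma)\left(\frac1{N\log K}+\frac1{N^2}\right).$$
For offer-level effects and bounded outcomes, a product-loss estimator attains this rate on every class of finite pseudo-dimension when $\sigma$ is fixed and $2\le N\le K/\log^2K$. If $\mu$ is known, the error can instead be made $O(\log^3K/K)$.

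**Keywords:** Treatment Effects, Adaptive Experimentation, Minimax Lower Bounds, VC Dimension, Secret Sharing

## 1 Introduction

A firm's archive of experiments is rarely a random sample of offers. Managers test what they expect to work, and each result shapes the next test. A method that pools the archive must therefore handle designs that depend on earlier noise.

Huang, Ascarza and Israeli (2025), hereafter HAI, estimate the *conditional incrementality function* (CIF) by regressing doubly robust scores on offer and customer features. Their Theorem App-1 bounds the error by the Gaussian complexity of the model class. After their Assumption App-2, they state that offers may be selected from prior knowledge or past outcomes, given enough coverage of the design space.

The claim is plausible. Every experiment is correctly randomized, and the exploratory rounds alone would yield a consistent estimate. The other rounds only add valid experiments. We show that adding them can nevertheless defeat every estimator, even when 99% of the rounds explore.

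Our contributions concern bounded outcomes and classes of finite pseudo-dimension. First, we construct a class on which no estimator is uniformly consistent for fixed $N$ when the exploration distribution is unknown. Effects in this example do not vary across customers. Second, we show that the lower bound is sharp for offer-level effects, for fixed $\sigma$ and $2\le N\le K/\log^2K$. More experiments help only logarithmically, and they stop helping at an error of order $N^{-2}$. Least squares can stall earlier, at order $N^{-1}$. Third, knowing the exploration distribution restores a rate of nearly $1/K$, with no record of the exploratory rounds.

Section 2 reviews earlier work, Section 3 states the model and results, and Section 4 concludes. Proofs are in the Web Appendix.

## 2 Related Literature

Our results connect three streams of research.

First, we add to work on adaptively collected data. Bibaut et al. (2021) analyze risk minimization weighted by a known collection policy. Khamaru et al. (2021) and Lin et al. (2023) study the cost of adaptivity in linear models. Rakhlin et al. (2015) show that uniform martingale laws depend on sequential complexity, and our least-squares example uses the familiar bisection argument from that theory. Block et al. (2024) show that least squares succeeds when design densities are bounded *above* relative to an unknown measure. Coverage bounds them *below*, and we find that this does not suffice for any estimator.

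Second, we build on prediction with adversarial insertions. Goel et al. (2023) mix independent examples with correctly labeled adversarial ones and let the learner abstain. They obtain logarithmic error for VC classes when the clean distribution is known, and ask about the unknown case. There, Edelman and Goel (2026) prove an $\Omega(\sqrt K)$ lower bound, and Yu and Blanchard (2026) obtain sublinear error for all VC classes against oblivious adversaries. Our construction gives a linear lower bound against adaptive adversaries, which to our knowledge is new. Our Theorem 3 adapts the potential argument of Goel et al. and the experts construction of Ben-David et al. (2009).

Third, Ma et al. (2024) find logarithmic rates for a Gaussian mean when missingness depends on outcomes. We use the same fact that nearby distributions have a bounded likelihood ratio outside their far tails, although no observation is missing here. Our other tools are additive secret sharing, in the tradition of Shamir (1979), and the betting products of Waudby-Smith and Ramdas (2024).

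## 3 Model

### 3.1 Problem Setup

Experiment $k=1,\dots,K$ tests an offer $Z_k$ from a standard Borel space. It yields data $O_k=(X_{k,i},W_{k,i},Y_{k,i})_{i\le N}$ on covariates, assignments and outcomes. Throughout, $K\ge3$, and $c,C$ denote positive universal constants.

**Assumption 1 (Randomization and Stability).** *Given the past and $Z_k=z$, the $N$ observations are i.i.d. from a law that depends only on $z$. Assignment is by a fair coin, and $|Y_{k,i}|\le1/2$.*

Let $\tau(z)$ be the average effect of offer $z$. It is the CIF whenever effects do not vary with covariates. The score
$$D_{k,i}=2(2W_{k,i}-1)Y_{k,i}\in[-1,1]$$
has conditional mean $\tau(Z_k)$. It is HAI's score with the outcome models set to zero. Write $\bar D_k$ for its average in experiment $k$.

**Assumption 2 (Coverage).** *For a probability measure $\mu$ and some $\sigma\in(0,1)$,*
$$\mathbb P(Z_k\in A\mid\text{earlier offers and data})\ge\sigma\mu(A)\quad\text{for all }k\text{ and }A.$$

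HAI ask only for positive probability. Assumption 2 demands a fixed amount of exploration in every round. The protocol is otherwise unrestricted and may reflect prior knowledge of $\tau$.

**Assumption 3 (Model Class).** *The function $\tau$ belongs to a known class $\mathcal T$ of $[-1,1]$-valued functions with pseudo-dimension at most $v$, where $v\ge1$.*

The pseudo-dimension is the VC dimension of the sets $\{(z,t):f(z)\ge t\}$, $f\in\mathcal T$. We take classes to have jointly Borel parametrizations. On any $m$ points, such a class has Gaussian complexity at most $C\sqrt{v/m}$. With $\mathcal T$ as the representation class and the identity as the prediction function, HAI's bound is therefore $O(\log(KN)/\sqrt{KN})$.

An estimator sees the archive $(Z_k,O_k)_{k\le K}$ and knows $\mathcal T$ and $\sigma$. Its error on new offers is
$$\operatorname{Error}(\hat\tau)=\int(\hat\tau-\tau)^2\,d\mu .$$

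### 3.2 Limits of Pooling

A simple example already defeats the two-stage estimator.

**Proposition 1 (Least Squares).** *Fix $N$ and $\sigma$. There are a class of step functions and a protocol satisfying Assumptions 1–3, with $\mu$ uniform on $[0,1]$, for which least squares on the oracle doubly robust scores satisfies*
$$\mathbb P\left(\operatorname{Error}(\hat\tau)\ge\frac{(1-\sigma)^2}{8N}\right)\to1\quad\text{as }K\to\infty .$$

The protocol searches by bisection for the smallest reward that appears to work. The proof is in Web Appendix B.1.

Our main result shows that changing the estimator cannot rescue the guarantee. Define
$$R_{K,N}=\frac1{N\min\{N,\log K\}}\asymp\frac1{N\log K}+\frac1{N^2}.$$

**Theorem 1 (Lower Bound).** *There is one class $\mathcal T$ on $[0,1]$, of pseudo-dimension less than $40$, with the following property. For all $K,N,\sigma$ and every estimator, there are $\tau\in\mathcal T$, a full-support distribution $\mu$, outcome laws and a protocol satisfying Assumptions 1 and 2 such that*
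$$\mathbb E\operatorname{Error}(\hat\tau)\ge c(1-\sigma)R_{K,N}.$$
*The same statement holds for the error on tested offers, $K^{-1}\sum_k(\hat\tau-\tau)^2(Z_k)$.*

The proof, in Web Appendix A, compares two worlds. A catalog of exploratory offers has effect $+\theta$ in one world and $-\theta$ in the other. Each world also has exceptional offers with the opposite effect. After seeing an outcome, the protocol invents the classification that the other world would have given that round.

The difficulty is to support both accounts with a simple class, while fixing the true function before any data arrive. We let the offers carry secret shares. A new offer then has the same conditional law whatever its role, and so does the offer on which the estimator is evaluated. Yet a few exceptional offers together identify the earlier ones, which keeps the VC dimension bounded.

The construction also applies to the model of Goel et al. (2023). In each round, an adversary either inserts a point or lets one be drawn from a clean distribution. The learner predicts a binary label or abstains, and then sees the true label. It pays for every mistake and for every abstention on a clean point.

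**Corollary 1 (Prediction with Abstention).** *There is a class of VC dimension at most $6$ on which every learner that is not given the clean distribution has worst-case expected cost at least $3K/32$ in $K$ rounds against an adaptive adversary. The target concept is fixed before the first round.*

### 3.3 Theoretical Guarantees

#### 3.3.1 Unknown Exploration Distribution

Set $r=2\sqrt{\log K/N}$ and $\lambda=\frac1{40}\sqrt{\min\{N,\log K\}/N}$. Give experiment $k$ the loss
$$\ell_k(f)=\frac12\prod_{i=1}^N\big[1+\lambda(D_{k,i}-f(Z_k))\big]+\frac12\prod_{i=1}^N\big[1-\lambda(D_{k,i}-f(Z_k))\big].$$
Let $\hat\tau$ minimize $\sum_k\ell_k(f)$, to within $1$, over those $f\in\mathcal T$ with $\max_k|\bar D_k-f(Z_k)|\le r$. If there are none, set $\hat\tau=0$.

**Theorem 2 (Matching Upper Bound).** *Under Assumptions 1–3 with $N\ge2$,*
$$\mathbb E\operatorname{Error}(\hat\tau)\le\frac C\sigma\left[\big(1-\sigma+\sqrt v\,K^{-1/4}\big)R_{K,N}+\frac{v\log K}K\right].$$

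The loss is nonnegative and has mean one at the truth. Overfitting an adaptive round can thus gain at most one unit on average, while errors on exploratory rounds are heavily penalized. The estimator uses neither $\mu$ nor $\sigma$. The proof is in Web Appendix B.2.

For fixed $\sigma$ and $v\ge39$, and $2\le N\le K/\log^2K$, Theorems 1 and 2 show that the minimax error over the hardest class has order exactly $R_{K,N}$.

#### 3.3.2 Known Exploration Distribution

**Theorem 3 (Value of Knowing $\mu$).** *Under Assumptions 1–3, there is an estimator that uses $\mu$ and satisfies, for every $N\ge1$,*
$$\mathbb E\operatorname{Error}(\hat\tau)\le\frac{Cv\log^3K}{\sigma K}.$$

The estimator and proof are in Web Appendix B.3. One customer per experiment suffices. The theorem therefore also covers heterogeneous CIFs of pseudo-dimension at most $v$ when the joint exploration law of offers and covariates is known: replace $Z_k$ by $(Z_k,X_{k,1})$.

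## 4 Conclusion and Future Directions

Coverage and small Gaussian complexity do not ensure that an adaptive archive can be pooled consistently. For classes of finite pseudo-dimension, knowledge of the exploration distribution closes the gap. This gives firms a reason to document how they choose offers, as they already document how they assign customers.

The results have limits. The class in Theorem 1 is artificial, and we prove no such lower bound for HAI's norm-bounded networks. We do not question their empirical findings, which have $N$ far larger than $K$. Our estimators are not claimed to be computationally efficient. The sharp rate for heterogeneous CIFs with unknown $\mu$ remains open, as does a characterization of the classes for which coverage suffices.

# Web Appendix

## Web Appendix A Proofs of the Lower Bounds

Fix $K$ and $N$, and put $\theta=\sqrt{R_{K,N}}/40$. Covariates are constant. Outcomes equal $\pm1/2$, with mean $0$ under control and $\tau(z)$ under treatment.

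### A.1 Two Accounts of One Outcome

Let $G_\pm$ be the mass function of one experiment's data $O$ when the effect is $\pm\theta$. With $U=2\sum_iW_iY_i$,
$$\frac{G_+(O)}{G_-(O)}=\left(\frac{1+2\theta}{1-2\theta}\right)^U .$$
Call $O$ *typical* if $|U|\le1/(8\theta)$. The log ratio is at most $5\theta|U|$ in absolute value, so the ratio lies in $[1/2,2]$ for typical $O$.

If $N\le\log K$, every $O$ is typical. Otherwise $1/(8\theta)=5\sqrt{N\log K}$ and $|\mathbb EU|=N\theta\le\sqrt{N\log K}$. Hoeffding's inequality then bounds the probability of an atypical $O$ by $2K^{-8}$.

In world $b\in\{+1,-1\}$, the offers constructed below have effect $b\theta$, apart from *exceptional* ones, which have effect $-b\theta$. Each *step* draws one of five moves and produces a *record* $(p,u^+,u^-,O)$. The bit $u^b$ indicates that the offer is exceptional. The sign $p$ and the bit $u^{-b}$ are bookkeeping variables. Put $\gamma=\min\{1,G_p(O)/(2G_{-p}(O))\}$.

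| Move | Probability | $p$ | $u^b$ | $u^{-b}$, set after seeing $O$ |
|---|---|---|---|---|
| 1 (explore) | $1/8$ | $b$ | 0 | 0 |
| 2 | $1/8$ | $b$ | 0 | 1 |
| 3 | $1/4$ | $b$ | 1 | 1 with probability $\gamma$ |
| 4 | $1/4$ | $-b$ | 0 | 0 with probability $\gamma$ |
| 5 | $1/4$ | $-b$ | 1 | fair coin |

**Lemma App-1.** *A record with typical $O$ has the same probability in both worlds. This is $G_p(O)/8$ if $(u^p,u^{-p})$ is $(0,0)$, $(0,1)$ or $(1,1)$, and $G_{-p}(O)/4-G_p(O)/8$ if it is $(1,0)$.*

*Proof.* For typical $O$ we have $\gamma=G_p/(2G_{-p})$. If $b=p$, moves 1 and 2 give $(0,0)$ and $(0,1)$ mass $G_p/8$ each. Move 3 has mass $G_{-p}/4$, of which $G_p/8$ goes to $(1,1)$ and the rest to $(1,0)$.

If $b=-p$, move 4 has mass $G_{-p}/4$, of which $G_p/8$ goes to $(0,0)$ and the rest to $(1,0)$. Move 5 splits $G_p/4$ equally between $(0,1)$ and $(1,1)$. ■

Write $a=\max\{u^+,u^-\}$. The product $a\mathbf 1\{p=b\}$ is the indicator of moves 2 and 3, so it is known before $O$ is observed.

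### A.2 The Offers

Let $\mathbb A=\{0,1\}^{\mathbb N}$, with addition modulo 2 and the uniform distribution. For each standard Borel space used below, fix a Borel injection "code" into $\mathbb A\setminus\{0\}$. Put $n=4K^2$. An offer $z=(j,y,\psi)$ has three parts:

- an *index* $j\in\{1,\dots,n\}$;
- a *share* $y(\Gamma)\in\mathbb A$ for each three-element set of indices $\Gamma\ni j$;
- a *seal* $\psi$, which is an array of elements $\psi(m,l)\in\mathbb A$ with slots $m\ge1$ and layers $l\ge0$.

Identify these offers with a Borel subset $\mathcal C_{K,N}\subset[0,1]$ of Lebesgue measure zero. Choose these subsets disjoint for different $(K,N)$.

**The catalog.** Independently for each $\Gamma$, draw $(c_j(\Gamma))_{j\in\Gamma}$ uniformly subject to having sum zero. Draw independent uniform seals $\psi_j$. The catalog $e$ consists of the $n$ offers $e_j=(j,c_j,\psi_j)$.

**The nodes.** Fix $b$. A *script* lists the index, move and record of successive steps, with distinct indices and records compatible with the moves. A *node* is a script of length less than $K$, followed by an unused index and a move other than 1. There are finitely many nodes. Two nodes are *comparable* if one is an initial segment of the other. A *chain* is a set of pairwise comparable nodes.

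**Lemma App-2 (Seals).** *There are random seals $\psi_\alpha$, one for each node, and a deterministic map* Open *such that, with $\omega=(e,(\psi_\alpha)_\alpha)$:*

*(a) given $e$, the seals on any chain are independent and uniform;*

*(b) almost surely, for all distinct nodes $\alpha,\beta$, $\operatorname{Open}(\psi_\alpha,\psi_\beta)$ returns $\omega$ if they are incomparable and fails otherwise.*

*Proof.* Give each incomparable pair its own slot, and generate the layers in order. Entries in layer $l$ are fresh, independent and uniform, subject to one constraint for each incomparable pair $\{\alpha,\beta\}$ with slot $m$:
$$\psi_\alpha(m,l)+\psi_\beta(m,l)=\begin{cases}0,&l=0,\\ \operatorname{code}(e,\text{ layers below }l\text{ of all node seals}),&l\ge1.\end{cases}$$
A chain contains at most one member of each constrained pair. Its entries in each layer are therefore independent and uniform given $e$ and all earlier layers. This proves (a).

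Open looks for a slot whose layer-zero entries agree, and fails if there is none. Almost surely, there are no accidental agreements. Decoding the sums in the remaining layers of that slot recovers $\omega$. ■

Restrict $\omega$ to a Borel set of probability one on which (b) holds and all node and catalog seals are distinct.

**The offer at each step.** Given $\omega$ and a script, define offers $z_1,z_2,\dots$ recursively. Let
$$M_t=\operatorname{code}\big((z_r,u_r^+,u_r^-)_{r<t}\big)\ne0,$$
using one code for lists of all lengths and for both worlds. The offer $z_t$ has index $j_t$ and shares $y_t=c_{j_t}+\Delta_t$, where
$$\Delta_t(\Gamma)=\begin{cases}a_t\mathbf 1\{p_t=b\}M_t,&\Gamma\text{ contains no earlier index},\\ a_r\mathbf 1\{p_t\ne b\}M_r,&\Gamma\text{ contains exactly one earlier index, }j_r,\\0,&\Gamma\text{ contains two earlier indices}.\end{cases}$$
Under move 1, $\Delta_t=0$ and we use the catalog seal, so $z_t=e_{j_t}$. Under the other moves we use the seal of the current node. Each node thus has an offer determined by $\omega$.

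For $r<s<t$ and $\Gamma=\{j_r,j_s,j_t\}$, the catalog shares cancel. Since $\mathbf 1\{p_r=b\}+\mathbf 1\{p_s\ne b\}=\mathbf 1\{p_r=p_s\}$ modulo 2,
$$y_r(\Gamma)+y_s(\Gamma)+y_t(\Gamma)=a_r\mathbf 1\{p_r=p_s\}M_r. \tag{App-1}$$
The right side involves neither $b$ nor the move at step $t$.

### A.3 The Model Class

Let $h_{b,\omega}$ be the set of offers at all nodes whose move is 3 or 5. Define
$$\tau_{b,\omega}=b\theta\,\big(\mathbf 1_{\mathcal C_{K,N}}-2\cdot\mathbf 1_{h_{b,\omega}}\big).$$
This function is fixed before the experiments begin. Because seals are distinct, $\tau_{b,\omega}(z_t)=b\theta(1-2u_t^b)$ along every script, as A.1 requires. Let $\mathcal T$ contain these functions for all $K,N,b,\omega$.

**Lemma App-3 (Complexity).** *For fixed $K,N,b$, the sets $h_{b,\omega}$ have VC dimension at most $6$. The class $\mathcal T$ has pseudo-dimension less than $40$.*

*Proof.* Take seven offers in $h=h_{b,\omega}$. We find a nonempty subset of them that no $h'=h_{b,\omega'}$ cuts out.

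Suppose two of them belong to incomparable nodes. If $h'$ contains both, Lemma App-2(b) gives $\omega'=\omega$, so $h'$ contains all seven.

Otherwise they form a chain. Four of them, at steps $q<r<s<t$, have the same value of $p$. Since $z_r$ is exceptional, $a_r=1$, and the sum in (App-1) is $M_r\neq0$. Suppose $h'$ contains $z_r,z_s,z_t$. Open fails on each pair, so they also form a chain under $\omega'$. Apply (App-1) under $\omega'$. The sum is nonzero, so $M_r$ must encode the offers and bits along a script for $\omega'$. That list includes $z_q$ with $u^b=1$. Hence $z_q\in h'$, and $\{z_r,z_s,z_t\}$ cannot be cut out.

Any $m$ points meet at most $m$ of the sets $\mathcal C_{K,N}$. By Sauer's lemma, $\mathcal T$ has at most $1+2m(m+1)^6$ restrictions to them. This is less than $2^m$ for $m=40$. ■

### A.4 Proof of Theorem 1

**The protocol.** In each round, with probability $\sigma$, test a uniform draw from $[0,1]$. Its effect is zero almost surely. Otherwise take the next step: draw a uniform index and an independent move, and test the offer defined in A.2. From the first repeated index onward, steps simply test the catalog offer with the drawn index.

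Let $\nu$ be uniform on the catalog, and put
$$\rho=(1-\sigma)/8,\qquad\mu=(1-\rho)\operatorname{Leb}+\rho\nu .$$
Given the past, the next offer has law at least $\sigma\operatorname{Leb}+\rho\nu\ge\sigma\mu$. Assumptions 1 and 2 therefore hold for every $(b,\omega)$.

**The two worlds agree.** In each world, draw $\omega$ as above. Imagine continuing until $K$ steps have been taken. Then draw a test offer $z_{K+1}=e_{j_{K+1}}$ with an independent uniform index. The archive is obtained from the $K$ steps by a randomization that does not involve $(b,\omega)$.

Call the run *regular* if its $K+1$ indices are distinct and its $K$ outcomes are typical. This has probability at least $\frac34(1-2K^{-7})\ge\frac12$. By Lemma App-1, each regular list of indices and records has a probability that depends on neither $b$ nor $\omega$. Condition on such a list. It determines the moves in each world and leaves the law of $\omega$ unchanged.

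By Lemma App-2(a), the seals of $z_1,\dots,z_{K+1}$ are independent, uniform and independent of the catalog shares. Condition on these seals too, and reveal the shares in order. Each $\Delta_r$ is determined by the script and earlier offers. Knowing $z_1,\dots,z_{t-1}$ is therefore equivalent to knowing $c_{j_1},\dots,c_{j_{t-1}}$. Given this information:

- the shares $y_t(\Gamma)$ for which $\Gamma$ contains at most one earlier index are independent and uniform;
- the remaining shares are determined by (App-1).

This description does not involve $b$. It also applies to the test offer, which is generated as under move 1. Hence the archive, records and test offer have the same joint law in both worlds on regular runs.

**The error.** The test offer has effect $b\theta$, and $\frac12[(x-\theta)^2+(x+\theta)^2]\ge\theta^2$ for every $x$. Averaging over $\omega$ and a uniform $b$ gives
$$\mathbb E\operatorname{Error}(\hat\tau)\ge\rho\,\mathbb E\big(\hat\tau(z_{K+1})-b\theta\big)^2\ge\frac{(1-\sigma)\theta^2}{16}.$$
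Some fixed $(b,\omega)$ has at least this risk.

For the error on tested offers, consider steps with $u^+=u^-=0$, which also have effect $b\theta$. Given regularity, they form an expected fraction $(1-\sigma)/4$ of the archive, by Lemma App-1. The same argument gives the bound $(1-\sigma)\theta^2/8$. ■

### A.5 Proof of Corollary 1

Use the sets $h_{+,\omega}$ for $N=1$ and all $K$. They lie in disjoint domains for different $K$, so the proof of Lemma App-3 bounds their joint VC dimension by $6$.

Let the clean distribution be $\nu$ and the target be $h_{+,\omega}$. Take one step per round, treating move 1 as clean and the others as insertions. The adversary simulates $O$ privately. By A.4, as long as indices are distinct, the law of the current offer given the past does not depend on the current move. Abstaining then costs $1/8$ in expectation, and either prediction costs $1/2$. Indices are distinct with probability at least $3/4$. Summing over rounds gives $3K/32$ on average over $\omega$, and hence for some $\omega$. ■

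## Web Appendix B Proofs for the Estimators

Under Assumption 2, each conditional law of $Z_k$ is a mixture that gives weight $\sigma$ to $\mu$. We may therefore generate the archive using i.i.d. triples $(I_k,Z_k^*,O_k^*)$, each independent of the past. Here $I_k$ is Bernoulli$(\sigma)$, the pair $(Z_k^*,O_k^*)$ is an independent experiment with $Z_k^*\sim\mu$, and $(Z_k,O_k)=(Z_k^*,O_k^*)$ when $I_k=1$.

Put $\varepsilon_k=\bar D_k-\tau(Z_k)$. Hoeffding's lemma gives
$$\mathbb E[e^{t\varepsilon_k}\mid\text{past},Z_k]\le e^{t^2/(2N)}. \tag{App-2}$$

We use two standard facts.

**(F1)** Suppose a family of sets has at most $Q$ traces on any $2K$ points. With probability at least $1-1/K$, every set $S$ in it satisfies
$$\sigma K\mu(S)\le2\,\#\{k:I_k=1,\ Z_k\in S\}+C\log(KQ).$$
This is the relative deviation inequality (Boucheron et al. 2005, Theorem 5.1), applied to $(I_k,Z_k^*)$.

**(F2)** A $[-1,1]$-valued class of pseudo-dimension at most $v$ has Rademacher and Gaussian complexity at most $C\sqrt{v/m}$ on any $m$ points (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.7).

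### B.1 Proof of Proposition 1

Let $\theta=(1-\sigma)/(2\sqrt N)$. Take the class consisting of $0$ and the functions $f_t=\theta\mathbf 1\{z\ge t\}$, $0\le t\le1/2$. Let outcomes be $\pm1/2$ with equal probability in both arms. Then $\tau=0$, and the oracle scores $D_{k,i}$ are fair signs.

With probability $\sigma$, the protocol draws from $\mu$. Otherwise it tests the midpoint of its current interval, initially $[0,1/2]$. It then keeps the lower half if $\bar D_k>0$ and the upper half if not.

For $t$ interior to the final interval, $f_t(Z_k)=\theta\mathbf 1\{\bar D_k>0\}$ in every bisection round. Exploratory rounds contribute $o_P(1)$ to $K^{-1}\sum_kf_t(Z_k)\bar D_k$, uniformly in $t$, by the Glivenko–Cantelli theorem. Khintchine's inequality gives $\mathbb E\max\{\bar D_k,0\}\ge(8N)^{-1/2}$. The empirical loss of $f_t$ minus that of $0$ is therefore at most
$$\theta^2-2\theta(1-\sigma)(8N)^{-1/2}+o_P(1)=(1-\sqrt2)\theta^2+o_P(1).$$
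With probability tending to one, least squares selects a nonzero function. Each such function has error at least $\theta^2/2$. ■

### B.2 Proof of Theorem 2

Let $\mathcal E=\{\max_k|\varepsilon_k|\le r\}$. By (App-2), $\mathbb P(\mathcal E)\ge1-2/K$. For $f\in\mathcal T$, let $g_f$ be $\tau-f$ clipped to $[-2r,2r]$. Let $\ell_k^*(f)$ be the loss of $\tau-g_f$ on $(Z_k^*,O_k^*)$. Conditional independence gives
$$\mathbb E\ell_k^*(f)=\int\frac{(1+\lambda g_f)^N+(1-\lambda g_f)^N}2\,d\mu\ge1+\binom N2\lambda^2\int g_f^2\,d\mu. \tag{App-3}$$

We first bound the fluctuation around this mean. Every factor in $\ell_k^*(f)$ is at least $1/2$. With $\varepsilon_k^*$ the noise in $O_k^*$, each product is at most
$$B=\max_k\exp\{\lambda N(|\varepsilon_k^*|+2r)\}.$$
Hence $\ell_k^*$ is Lipschitz in $g_f(Z_k^*)/(2r)$ with constant $4\lambda NrB\le B\log K$. Taking tenth moments in (App-2),
$$\mathbb EB\le e^{2\lambda Nr}\big(2Ke^{50\lambda^2N}\big)^{1/10}\le2K^{0.21}.$$
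The class $\{g_f/(2r)\}$ has pseudo-dimension at most $v$. Symmetrization, the contraction inequality conditional on the data, and (F2) give
$$\mathbb E\sup_f\sum_k\big[\sigma\mathbb E\ell_k^*(f)-I_k\ell_k^*(f)\big]\le C\sqrt{vK}\,K^{0.21}\log K\le C\sqrt v\,K^{3/4}. \tag{App-4}$$

On $\mathcal E$, the truth is feasible and $|\hat\tau-\tau|\le2r$ at every tested offer, so clipping changes nothing there. Since losses are nonnegative,
$$\sum_kI_k\ell_k^*(\hat\tau)\le\sum_k\ell_k(\hat\tau)\le\sum_k\ell_k(\tau)+1 .$$
In every round, adaptive or not, $\mathbb E\ell_k(\tau)=1$. Combining this with (App-3), (App-4) and the bound on $\mathbb P(\mathcal E)$ yields
$$\sigma\binom N2\lambda^2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int g_{\hat\tau}^2\,d\mu\Big]\le1-\sigma+C\sqrt v\,K^{-1/4}.$$
As $\binom N2\lambda^2\ge1/(6400R_{K,N})$, this gives the first term of the theorem.

It remains to undo the clipping. The sets $\{|f-\tau|>2r\}$ have at most $(2K+1)^{2v}$ traces on $2K$ points. On $\mathcal E$, the set for $\hat\tau$ contains no tested offer. By (F1), its measure is at most $Cv\log K/(\sigma K)$ outside an event of probability $3/K$. The squared error never exceeds $4$, which completes the proof. ■

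### B.3 Proof of Theorem 3

Let $\mathcal S$ be the family of sets
$$S_j(f,f')=\{z:\lfloor Kf(z)\rfloor-\lfloor Kf'(z)\rfloor\ge j\},\qquad f,f'\in\mathcal T,\quad1\le j\le2K .$$
On $2K$ points, Sauer's lemma allows at most $(4K^2+1)^v$ rounded functions. Thus $\mathcal S$ has at most $2^H$ traces there, where $H=10v\log_2K$.

**A rule that rarely abstains.** Let $\zeta_1,\zeta_2,\dots$ be i.i.d. from $\mu$. For nonempty $V\subset\mathcal S$, let $\#V(\cdot)$ count its traces on the listed points, and define
$$\Psi(V)=\frac1K\sum_{m=0}^{K-1}\mathbb E\log_2\#V(\zeta_1,\dots,\zeta_m)\in[0,H].$$
Put $\Psi(\emptyset)=-\infty$. A point $z$ splits $V$ into the sets that contain it, $V_1$, and the rest, $V_0$. Predict label $y\in\{0,1\}$ if $\Psi(V_{1-y})\le\Psi(V)-1/2$, choosing $1$ if both qualify. Abstain if neither does.

Define $\Psi^z$ by adding $z$ to every list in the definition of $\Psi$. Then $\Psi^z(V)\ge\Psi(V)$, and telescoping gives $\int(\Psi^z(V)-\Psi(V))\,d\mu(z)\le H/K$. Also
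$$\#V(\zeta_1,\dots,\zeta_m,z)=\#V_0+\#V_1\ge2\sqrt{\#V_0\,\#V_1},$$
where the counts on the right are on $\zeta_1,\dots,\zeta_m$. Abstention therefore implies $\Psi^z(V)\ge\Psi(V)+1/2$. By Markov's inequality, the abstention region has measure at most $2H/K$.

**Forecasters.** For each $J\subset\{1,\dots,K\}$ with $|J|\le2H$, run the rule along $Z_1,\dots,Z_K$, starting from $V=\mathcal S$. When $k\in J$ and the prediction is $y$, replace $V$ by $V_{1-y}$ if that family is nonempty. Let $B_J$ be the set of rounds with prediction $1$, and $A_J$ the number of exploratory rounds with an abstention. Membership of $k$ in $B_J$ depends only on $Z_1,\dots,Z_k$.

For every $S\in\mathcal S$, some forecaster makes at most $2H$ wrong predictions of $\mathbf 1_S(Z_k)$. Indeed, updating exactly at the wrong predictions keeps $S$ in $V$ and lowers $\Psi$ by at least $1/2$ each time.

**The estimator.** Put $\Lambda=Cv\log^2K$, with $C$ large. Let $\hat\tau$ be any $f\in\mathcal T$ such that
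$$\Big|\sum_{k\in B_J}(\bar D_k-f(Z_k))\Big|\le\sqrt{\Lambda|B_J|}\quad\text{for every }J, \tag{App-5}$$
or zero if there is none.

There are at most $(K+1)^{2H}$ forecasters. By (App-2) and a union bound over $J$ and the value of $|B_J|$, the truth satisfies (App-5) with probability at least $1-1/K$. The abstention bound gives $\mathbb Ee^{A_J}\le e^{2H(e-1)}$, so $\max_JA_J\le\Lambda$ with probability at least $1-1/K$. Work on these two events and that of (F1) for $\mathcal S$.

Fix $S=S_j(\hat\tau,\tau)$ with $j\ge2$. On $S$ we have $\hat\tau-\tau\ge t:=(j-1)/K$. Choose a forecaster $J$ that is wrong about $S$ at most $2H$ times. Applying (App-5) to $\hat\tau$ and $\tau$ gives
$$t|B_J|-8H\le\sum_{k\in B_J}(\hat\tau-\tau)(Z_k)\le2\sqrt{\Lambda|B_J|},$$
so $|B_J|\le C\Lambda/t^2$. At most $|B_J|+2H+A_J$ exploratory offers lie in $S$. Hence (F1) gives $\mu(S)\le C\Lambda/(\sigma Kt^2)$.

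For $2/K\le x\le2$, take $j=\lfloor Kx\rfloor$. Then $\{\hat\tau-\tau\ge x\}\subset S$ and $t\ge x/3$. The same argument applies with $\hat\tau$ and $\tau$ exchanged, so
$$\mu\{|\hat\tau-\tau|\ge x\}\le\frac{C\Lambda}{\sigma Kx^2}.$$
Integrating against $2x\,dx$ bounds the error by $4/K^2+C\Lambda\log K/(\sigma K)$. The excluded events contribute at most $12/K$ to its expectation. ■
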